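# Mean-Variance Equilibria with State-Dependent Risk Aversion in Incomplete Factor Markets

Claude

*Autonomous unpublished manuscript*

### Global Solvability of a Nonlocal Quadratic BSDE System

**Abstract.** We study a mean-variance (MV) investor whose risk aversion is inversely proportional to wealth and who evaluates running and terminal wealth under smooth, possibly non-exponential discounting. Lei, Pun and Tang reduced the feedback equilibrium problem to a nonlocal system of quadratic backward stochastic differential equations (BSDEs) and left its well-posedness open. We prove that this system, with its covariation terms included, has a bounded solution on every finite horizon, unique under a moment condition. It yields the only equilibrium among admissible policies proportional to wealth. We assume a constant interest rate and a Markov factor satisfying a Fisher information bound. The Sharpe ratio may be unbounded, provided its size is tracked by an Itô process with bounded coefficients. No parameter has to be small. The result covers the Ornstein–Uhlenbeck and Heston models, the Chan–Karolyi–Longstaff–Sanders (CKLS) models with exponent $p\in[1/2,1]$, and those with $0<p<1/2$ reflected at a positive level. We also find the equilibrium's limit at large Sharpe ratios, where the risk exposure before maturity tends to zero.

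## 1 Introduction

The MV criterion of Markowitz [14] is time-inconsistent in a dynamic market. Following Strotz [16], one looks for a policy from which no future self wishes to deviate. Basak and Chabakauri [3] found such a policy in incomplete markets, and Björk, Khapko and Murgoci [5] developed the general feedback formulation. With constant risk aversion, the amount invested does not depend on wealth. Björk, Murgoci and Zhou [6] removed this defect by making risk aversion inversely proportional to wealth, and solved the resulting problem for constant market coefficients.

Combining the preferences of [6] with the markets of [3] is much harder. Lei, Pun and Tang [12] study running MV objectives in CKLS markets. When risk aversion does not depend on wealth, they obtain a linear nonlocal BSDE and solve it under a smallness condition involving the horizon and the correlation. For state-dependent risk aversion, their concluding section derives a system for the first two moments of wealth at all future dates and leaves its well-posedness open. That system is the subject of this paper.

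Existing results do not cover it. Hu, Jin and Zhou [10, 11] allow a random risk premium, but their equilibria are open-loop and satisfy different equations. Wang and Zheng [17] characterize closed-loop equilibria with random coefficients. The global theorem of Lü, Ma and Wang [13] concerns bounded data and preferences depending on the initial time. Possamaï and Rodriguez Polo [15] treat dependence on the initial state with uncontrolled volatility.

Quadratic BSDE systems can fail to have solutions [8], and the results for infinite families in [9] need small data. The closest tool is the theory of Xing and Žitković [19], built on Bensoussan and Frehse [4]. It applies to finite systems for which an a priori bound is available. Here the system is infinite, and that bound is the main difficulty. A direct estimate involves exponential moments of the integrated squared Sharpe ratio, which can explode in finite time in the CKLS models.

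We make three contributions, under hypotheses (H1)–(H3) below.

1. We solve the system on every finite horizon and prove uniqueness under a moment condition (Theorem 3.2).
2. We show that the solution gives the unique admissible proportional equilibrium, and verify the hypotheses in the CKLS models listed in the abstract (Theorems 3.3 and 3.4). To our knowledge, existence is new even for a terminal objective in the Heston model.
3. We identify the equilibrium at large Sharpe ratios, with a rate (Theorem 4.1).

The third point drives the proof. We construct an approximate solution for large Sharpe ratios and a thin tube around it that the true solution cannot leave locally. Exponential growth is then possible only outside the tube. As in reaction–diffusion equations with an ignition threshold [2], a moving barrier confines that growth to bounded Sharpe ratios. We also use the triangular Lyapunov functions of [4, 19] and Widman's hole-filling technique [18].

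Section 2 formulates the game. Section 3 states the well-posedness results, Section 4 treats large Sharpe ratios, and Section 5 concludes. All proofs are in the appendix.

## 2 Game-Theoretic Formulation

We work with the augmented filtration of a multidimensional Brownian motion $B$ on $[0,T]$ and write $\mathbb E_t$ for conditional expectation. A factor process $R$ determines, through Borel functions of $(t,R_t)$, the market price of risk $\theta_t$ and the orthogonal projection $\Pi_t$ onto the traded directions, with $\Pi\theta=\theta$. The interest rate $r_0$ is constant. A risk exposure $u=\Pi u$ generates the wealth

$$dW_t=r_0W_t\,dt+u_t\cdot(\theta_t\,dt+dB_t).$$

At time $t$ the investor applies the operator $\rho(t)\mathbb E_t-\frac{\gamma}{2W_t}\mathrm{Var}_t$ to running and terminal wealth. Let $c=\rho/\gamma$, and let $\lambda(t,\tau)$ be the ratio of the running discount factor to the terminal one. Up to a positive factor, her objective is

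$$J_t=\int_{[t,T]}\big\{2c(t)W_t\,\mathbb E_tW_\tau-\mathrm{Var}_tW_\tau\big\}\,\nu_t(d\tau),\qquad \nu_t(d\tau)=\lambda(t,\tau)\,d\tau+\delta_T(d\tau).$$

We write $\langle f,g\rangle_t=\int_{[t,T]}fg\,d\nu_t$. The following hypotheses hold throughout, for some constant $K$.

**(H1) Preferences.** The function $c$ is positive and $C^1$. The function $\lambda$ is $C^2$ on $\{0\le t\le\tau\le T\}$ and is either strictly positive or identically zero.

**(H2) Fisher information.** The factor is an adapted Markov process with a Borel transition kernel. There is a Borel score $\ell_{t,s}=\ell(t,s,R_t,R_s)$ with $\mathbb E_t|\ell_{t,s}|^2\le K/(s-t)$ such that, for bounded Borel $f$,

$$f(R_s)=\mathbb Ef(R_s)+\int_0^s\mathbb E_t[f(R_s)\ell_{t,s}]\cdot dB_t .$$

**(H3) Size of the Sharpe ratio.** There is an Itô process $\Theta_t=\Theta(t,R_t)\ge1$ whose drift and diffusion coefficients are functions of $(t,R_t)$ bounded by $K$, and

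$$K^{-1}\Theta_t^2\le1+|\theta_t|^2\le K\Theta_t^2,\qquad \big||\theta_t|^2-\Theta_t^2\big|\le K(1+x_t),\qquad x_t:=\Theta_t^2(T-t).$$

Every bounded $\theta$ satisfies (H3) with $\Theta\equiv1$. In mean-reverting models, $\Theta_t$ is essentially the current forecast of $|\theta_T|$.

For a proportional policy $u=\pi W$, set

$$a^\tau_t=\mathbb E_t[W_\tau/W_t],\qquad b^\tau_t=\mathbb E_t[(W_\tau/W_t)^2]\qquad(t\le\tau),\tag{2.1}$$

and $a^\tau_t=b^\tau_t=1$ for $t\ge\tau$.

**Definition 2.1.** A progressively measurable $\pi=\Pi\pi$ is *admissible* if $|\pi|\le C\Theta$ for some constant $C$ and

$$\sup_\tau\mathbb E\sup_t\big[(b^\tau_t)^q+(b^\tau_t)^{-q}\big]<\infty\quad\text{for all }q\ge1.$$

Admissible policies need not be Markov. By homogeneity, deviations can be tested from unit wealth.

**Definition 2.2.** Let $t<T$ and $W_t=1$. A *deviation* is a progressively measurable $u=\Pi u$ for which $\mathbb E_t|u_s|^8$ is almost surely bounded for $s$ near $t$. Let $J^\varepsilon_t$ be the objective when $u$ is used on $[t,t+\varepsilon)$ and the feedback $\pi W$ afterwards. An admissible $\pi$ is an *equilibrium* if, for every $t<T$ and every deviation,

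$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}(J_t-J^\varepsilon_t)\ge0\quad\text{a.s.}$$

## 3 MV Analysis with State-Dependent Risk Aversion

### 3.1 Complete Markets with a Constant Sharpe Ratio

Put $c_T=c(T)$. If $\theta$ and $c$ are constant and $r_0=\lambda=0$, the equilibrium of [6] depends only on $x=|\theta|^2(T-t)$. It is $\pi=\mathsf k(x)\theta$, with moments $\mathsf a(x),\mathsf b(x)$, where

$$\mathsf a'=\mathsf k\mathsf a,\qquad \mathsf b'=(2\mathsf k+\mathsf k^2)\mathsf b,\qquad \mathsf k=\frac{\mathsf a^2+c_T\mathsf a}{\mathsf b}-1,\qquad \mathsf a(0)=\mathsf b(0)=1.\tag{3.1}$$

At large Sharpe ratios, these functions will describe the general equilibrium near maturity. Earlier dates are described by the Volterra equation

$$c(t)\,w(t)\Big(e+\int_t^T\lambda(t,\tau)w(\tau)\,d\tau\Big)=c_T\,e,\tag{3.2}$$

where $e$ is Euler's number.

**Lemma 3.1.** The solution of (3.1) satisfies $\mathsf b=\mathsf a^2+c_T\mathsf a\log\mathsf a$, $\mathsf k>0$ and $\mathsf a\uparrow e$. The functions $e-\mathsf a$ and $\mathsf k$, and the first two derivatives of $\mathsf a,\mathsf b,\mathsf k$, decay exponentially. Equation (3.2) has a unique positive continuous solution. It is $C^1$, and $w(T)=1$.

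### 3.2 Incomplete Markets

Since $Wa^\tau$ and $W^2b^\tau$ are martingales on $[0,\tau]$, the moments (2.1) satisfy

$$\begin{aligned}
da^\tau_t&=-\big[(r_0+\theta\cdot\pi)a^\tau+\pi\cdot Z^{a,\tau}\big]dt+Z^{a,\tau}\cdot dB_t,& a^\tau_\tau&=1,\\
db^\tau_t&=-\big[(2r_0+2\theta\cdot\pi+|\pi|^2)b^\tau+2\pi\cdot Z^{b,\tau}\big]dt+Z^{b,\tau}\cdot dB_t,& b^\tau_\tau&=1.
\end{aligned}\tag{3.3}$$

Set $M_t=\langle b_t,1\rangle_t$ and $k_t=\langle a_t+c(t),a_t\rangle_t/M_t-1$. The equilibrium condition will be

$$\pi_t=k_t\theta_t+\frac{1}{M_t}\Pi_t\big(\langle a_t+c(t),Z^a_t\rangle_t-\langle1,Z^b_t\rangle_t\big).\tag{3.4}$$

Substituting (3.4) into (3.3) gives a quadratic system that couples all maturities.

*Remark.* Formula (3.4) is the policy in the concluding section of [12], multiplied by the stock volatility. The BSDEs displayed there omit the terms $\pi\cdot Z^{a,\tau}$ and $2\pi\cdot Z^{b,\tau}$. These terms come from the covariation between wealth and the factor. They vanish at zero correlation and are otherwise required by (2.1).

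### 3.3 Well-Posedness of the Nonlocal Quadratic BSDEs

Let $\omega=d\tau+\delta_T$ if $\lambda>0$, and $\omega=\delta_T$ if $\lambda\equiv0$. A *solution* of (3.3)–(3.4) is a continuous Itô process $(a,b)$ in $L^2(\omega)^2$, with $M>0$, that satisfies these equations and equals $(1,1)$ for $\tau\le t$. It is *regular* if $a\ge0$, $a^2\le b$, and $\mathbb E\sup_t(M_t^q+M_t^{-q})<\infty$ for all $q\ge1$.

**Theorem 3.2.** Assume (H1)–(H3), with any $T<\infty$. Then (3.3)–(3.4) has exactly one regular solution. It is a function of $(t,R_t)$, and it has a version such that, for every $\tau$,

$$C^{-1}\le a^\tau,\,b^\tau\le C,\qquad |Z^{a,\tau}|+|Z^{b,\tau}|+|\pi|\le C\Theta .\tag{3.5}$$

The constant depends only on $T,K,r_0,c,\lambda$.

**Theorem 3.3.** Assume (H1)–(H3). The process $\pi$ of Theorem 3.2 is an admissible equilibrium, and $(a,b)$ are its moments (2.1). Every admissible equilibrium equals $\pi$, $dt\otimes d\mathbb P$-a.e.

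### 3.4 MV Problems with CKLS Models

Consider one stock, with Sharpe ratio $\theta_0R_t^{1-p}$, whose noise has correlation $\varrho$ with the factor

$$dR_t=(\mu_0-\mu_1R_t)\,dt+\sigma R_t^p\,dB^R_t .$$

Here $\sigma>0$ and $\theta_0,\mu_1\in\mathbb R$, and $\mu_0,R_0>0$ if $p>0$. These are the markets of [12]. In our notation $B=(B^R,B^\perp)$, $\Pi$ projects onto $(\varrho,\sqrt{1-\varrho^2})$, and $\theta$ is $\theta_0R^{1-p}$ times that vector. For $0<p<1/2$ the factor can reach the origin and a boundary rule is needed. In that range only, we reflect it at a fixed level in $(0,R_0]$.

**Theorem 3.4.** Let $p\in\{0\}\cup[1/2,1]$, or let $0<p<1/2$ with reflection at a positive level. Under (H1), Theorems 3.2, 3.3 and 4.1 apply for every $T<\infty$, every $\varrho\in[-1,1]$ and all the above parameters. No Feller condition is needed when $p=1/2$.

The hypotheses also allow several stocks and factors. For example, (H2) holds for uniformly elliptic diffusions with bounded volatility and coefficients having bounded continuous derivatives, by the Bismut–Elworthy–Li formula [7]. Any bounded Borel $\theta$ is then covered.

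## 4 The Equilibrium at Large Sharpe Ratios

**Theorem 4.1.** Assume (H1)–(H3). For each $\iota>0$ there is $C_\iota$ such that, almost everywhere,

$$\Big|a^T_t-\frac{\mathsf a(x_t)}{w(t)}\Big|+\Big|b^T_t-\frac{\mathsf b(x_t)}{w(t)^2}\Big|\le C_\iota\Theta_t^{-2+\iota},\qquad |\pi_t-\mathsf k(x_t)\theta_t|\le C_\iota\Theta_t^{-1+\iota}.$$

Thus, at a date $t<T$ and as $|\theta_t|\to\infty$,

$$\pi_t\to0,\qquad \mathbb E_t[W_T/W_t]\to e/w(t),\qquad \mathrm{Var}_t(W_T/W_t)\to c_Te/w(t)^2.$$

The limits depend on preferences alone. When $c$ and $\lambda$ are constant, the expected gross return tends to $\sqrt{e^2+2e\lambda(T-t)}$, which is $e$ for a terminal objective. By contrast, the myopic exposure in [3, 12] grows linearly in the Sharpe ratio.

## 5 Concluding Remarks

Under (H1)–(H3), state-dependent risk aversion gives a well-posed feedback problem on every horizon, and the first two conditional moments of the gross return stay bounded across all market states. Our uniqueness statement concerns admissible proportional policies. We make no claim about feedback laws that are nonlinear in wealth. Random interest rates, non-Markov factors, and boundary rules at the origin for $0<p<1/2$ are also outside the results.

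## Appendix A. Proofs of Statements

**Proof of Lemma 3.1.** Substitution shows that $\mathsf b=\mathsf a^2+c_T\mathsf a\log\mathsf a$ solves the second equation whenever

$$\mathsf a'=\mathsf k\mathsf a,\qquad \mathsf k=\frac{c_T(1-\log\mathsf a)}{\mathsf a+c_T\log\mathsf a}.$$

This scalar vector field is positive on $[1,e)$ and has a simple zero at $e$, which gives the decay. Solving (3.2) for the factor $w(t)$ gives a Lipschitz Volterra map on nonnegative continuous functions. Picard iteration yields its unique fixed point, and the formula shows that it is positive and $C^1$. ∎

### A.1 Conventions

For an Itô process write $dX=\mathcal AX\,dt+Z^X\cdot dB$ and $\mathcal A^\pi X=\mathcal AX+\pi\cdot Z^X$. Hilbert norms are denoted by $|\cdot|$. Unless stated otherwise, constants depend only on $T,K,r_0,c,\lambda$ and on parameters already fixed. They never depend on an upper bound for $\Theta$.

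Since $\Theta\ge1$ has bounded coefficients,

$$\mathbb E_t\sup_{s\ge t}\Theta_s^q\le C_q\Theta_t^q\quad(q\in\mathbb R),\qquad \mathbb E\exp\big(\delta\sup_s\Theta_s^2\big)<\infty\ \text{ for some }\delta>0.\tag{A.1}$$

Hence, given $C$ and $q$, the variable $\exp(C\int\Theta^2ds)$ is bounded in $L^q$ over all intervals of a sufficiently small fixed length. The same holds for $\sup_sW_s/W_t$ when $|\pi|\le C\Theta$. We call these *short intervals*.

**A closed system.** Regard $Q_t=1_{(t,T)}b_t$ as an element of the Hilbert space $H^1(0,T)^*$. Extend $\lambda(t,\cdot)$ and $\partial_t\lambda(t,\cdot)$ as constants to the left of $t$. Stochastic Fubini gives $Z^M=\langle1,Z^b\rangle_t$ and

$$\begin{aligned}
-\mathcal AM&=(2r_0+2\theta\cdot\pi+|\pi|^2)M+2\pi\cdot Z^M+\lambda(t,t)-Q(\partial_t\lambda(t,\cdot)),\\
-\mathcal AQ&=(2r_0+2\theta\cdot\pi+|\pi|^2)Q+2\pi\cdot Z^Q+\delta_t .
\end{aligned}\tag{A.2}$$

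If $\lambda\equiv0$, omit $Q$. With $U=(a,M,Q)$ and $Z=Z^U$, equations (3.3), (3.4) and (A.2) form a closed system $-\mathcal AU=F(U,Z)$. The process $U$ determines $(a,b)$. For regular solutions, $|U|\le C(1+M)$, which is the reason for using the weak norm on $Q$.

Put $\xi=\langle a+c,Z^a\rangle_t$. Taking the scalar product of (3.4) with $M\pi$ gives the algebraic identity

$$F^M-\pi\cdot Z^M=\theta\cdot\pi\,\big(M+\langle a+c,a\rangle_t\big)+\pi\cdot\xi+2r_0M+\lambda(t,t)-Q(\partial_t\lambda(t,\cdot)).\tag{A.3}$$

**Subsolutions and gluing.** Call a real process $\phi$ a *subsolution* on a set if $\mathcal A\phi\ge-C(\Theta^2+|Z^\phi|^2)$ there. This property survives multiplication by a positive constant. It also survives addition of a process with drift $O(\Theta^2)$ and diffusion coefficient $O(\Theta)$. For a subsolution and all large $q$,

$$\mathcal Ae^{q\phi}\ge-C_q\Theta^2e^{q\phi}.$$

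We shall glue processes given on overlapping regions by taking the maximum of those available. Each will be strictly dominated by another at the edge of its region. The result is locally a maximum of Itô processes. By Tanaka's formula, its finite variation part is the integrated drift of an active piece plus a nondecreasing process. Drift inequalities for glued processes are understood in this sense.

### A.2 Two Lyapunov Functions

Let $S=\langle a+c,a+c\rangle_t$. For a regular solution, $C^{-1}\le S\le C(1+M)$. Choose $C_0\ge1$ exceeding $M^2+2S^2$ whenever $M\le1$, and set

$$h=\max\{M^2+2S^2,\ C_0/M\}\ge1 .$$

A bound on $h$ is equivalent to a bound on $M+1/M$.

**Lemma A.1.** For a regular solution, $\log h$ is a subsolution.

*Proof.* Let $z=Z^M/M$. Since $\lambda\ge0$ and $|Q|\le CM$, (A.2) gives

$$\mathcal A(-\log M)\ge|\pi|^2+2\pi\cdot(\theta+z)-C\ge-C(\Theta^2+|z|^2).$$

It remains to treat $h_1=M^2+2S^2$ on $\{M\ge1\}$, where $h_1\asymp M^2$. We have $Z^S=2\xi$ and $\mathcal A^\pi S\ge-CS(1+\Theta|\pi|)$. By (A.3),

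$$\mathcal A^\pi h_1\ge|Z^M|^2+8|\xi|^2-2M\pi\cdot\xi-CM^2(1+\Theta|\pi|).$$

Equation (3.4) gives $|Z^M|^2+|\xi|^2\ge\frac13M^2|\pi|^2-CM^2\Theta^2$. Also $7|\xi|^2-2M\pi\cdot\xi\ge-\frac17M^2|\pi|^2$. Thus $\mathcal A^\pi h_1\ge M^2(\frac16|\pi|^2-C\Theta^2)$. With $z_1=Z^{h_1}/h_1$,

$$\mathcal A\log h_1=\mathcal A^\pi h_1/h_1-\pi\cdot z_1-\tfrac12|z_1|^2\ge-C(\Theta^2+|z_1|^2).\qquad∎$$

Next let $\bar U$ be a comparison process with diffusion coefficient $\bar Z$ and residual $\mathfrak r=-\mathcal A\bar U-F(\bar U,\bar Z)$. Write $\Delta=U-\bar U$, and let $\bar\pi$ be given by (3.4) at $(\bar U,\bar Z)$. Define the convex set $\mathcal O_\Gamma=\{|U|\le\Gamma,\ M\ge1/\Gamma\}$.

**Lemma A.2.** For each $\Gamma$ there is a smooth function $G=G(\Delta)\ge|\Delta|^2$, with $G\le C|\Delta|^2$ on bounded sets, such that

$$\mathcal AG\ge|Z^\Delta|^2-C\Theta^2G-C|\mathfrak r||\Delta|$$

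whenever $U,\bar U\in\mathcal O_\Gamma$ and $|\bar Z|\le\Gamma\Theta$.

*Proof.* Let $z_1,z_2,z_3$ be the norms of the $a$-, $M$- and $Q$-components of $Z^\Delta$. Then

$$|\pi-\bar\pi|\le C(\Theta|\Delta|+z_1+z_2),\qquad|\xi-\bar\xi|\le C(\Theta|\Delta|+z_1).$$

With $F_0=F-\pi\cdot Z$,

$$-\mathcal A^\pi\Delta=(\pi-\bar\pi)\cdot\bar Z+F_0(U,Z)-F_0(\bar U,\bar Z)-\mathfrak r.$$

Use (3.3), (A.3) and (A.2) for the three components, in that order. Up to errors bounded by $C\Theta(\Theta|\Delta|+|Z^\Delta|)+|\mathfrak r|$, their norms are at most

$$0,\qquad Cz_1(z_1+z_2),\qquad C(z_1+z_2)(z_1+z_2+z_3).$$

Set $H=q_1|\Delta^a|^2+q_2|\Delta^M|^2+|\Delta^Q|^2$. Choosing first $q_2$ and then $q_1$ large, Itô's formula and Young's inequality give

$$\mathcal A^\pi H\ge\tfrac12|Z^\Delta|^2-C\Theta^2|\Delta|^2-C|\mathfrak r||\Delta|.$$

Since $|\pi|\le C(\Theta+|Z^\Delta|)$ and $|Z^H|\le C|\Delta||Z^\Delta|$,

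$$|\pi\cdot Z^H|\le\tfrac14|Z^\Delta|^2+C\Theta^2|\Delta|^2+C|Z^H|^2 .$$

Take $G=e^{qH}-1$ with $q$ large. ∎

### A.3 An Invariant Tube at Large Sharpe Ratios

In A.3–A.5 we assume that $\Theta$ is bounded. We consider a solution on $[t_0,T]$ that, together with its integrands, is a bounded function of $(\tau,t,R_t)$, with $b$ bounded away from zero. Then $\pi$ is bounded, (2.1) holds, and the solution is regular. Our estimates will not depend on these qualitative bounds or on $t_0$.

Define

$$\alpha(t,\Theta)=\frac{\mathsf a(\Theta^2(T-t))}{w(t)},\qquad\beta(t,\Theta)=\frac{\mathsf b(\Theta^2(T-t))}{w(t)^2},$$

and, for $t\le\tau$,

$$\bar a^\tau_t=\frac{\alpha(t,\Theta_t)}{\alpha(\tau,\Theta_t)},\qquad\bar b^\tau_t=\frac{\beta(t,\Theta_t)}{\beta(\tau,\Theta_t)}.$$

Both equal $1$ for $t\ge\tau$. Form $\bar U$ and $\bar k$ from $(\bar a,\bar b)$ as $U$ and $k$ were formed from $(a,b)$. Then $\bar U\in\mathcal O_C$ and $\bar U_T=U_T$. Below, $\mathsf a,\mathsf b,\mathsf k$ are evaluated at $x=x_t$, and

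$$g=1+\Theta^2(1+x)^{-2}.$$

By Lemma 3.1, there is $\kappa>0$ such that $|\partial^i_\Theta\alpha|+|\partial^i_\Theta\beta|\le C\Theta^{-i}e^{-\kappa\Theta^2(T-t)}$ for $i=1,2$. The $L^2(d\tau)$ norm of $e^{-\kappa\Theta^2(T-\tau)}$ is $O(\Theta^{-1})$. Therefore the drift and diffusion terms of $\bar U$ caused by the motion of $\Theta$ are bounded by

$$C(\Theta^{-1}e^{-\kappa x}+\Theta^{-2})\le C\min\{\Theta^{-1},\,g\Theta^{-2}\}.\tag{A.4}$$

**Lemma A.3.** We have $|\bar k-\mathsf k|\le C\Theta^{-2}$, $|\bar\pi-\mathsf k\theta|\le C\Theta^{-1}$ and $|\mathfrak r|\le C$.

*Proof.* In the Lebesgue integrals defining $\bar k$, replace $(\mathsf a,\mathsf b)(\Theta^2(T-\tau))$ by its limit $(e,e^2+c_Te)$. The error is $O(\Theta^{-2})$. After this replacement, $\bar k-\mathsf k$ is a function of $(t,\mathsf a)\in[0,T]\times[1,e]$ with bounded mixed derivative. It vanishes at $t=T$, and by (3.2) it vanishes at $\mathsf a=e$. It is therefore bounded by $C(T-t)(e-\mathsf a)\le C\Theta^{-2}$.

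The second claim follows from (A.4). By (H3) and the decay of $\mathsf k$, it gives $\theta\cdot\bar\pi=\Theta^2\mathsf k+O(1)$, $|\bar\pi|^2=\Theta^2\mathsf k^2+O(1)$ and $\bar\pi\cdot\bar Z=O(1)$. Comparing with

$$-\partial_t\log\alpha=\Theta^2\mathsf k+O(1),\qquad-\partial_t\log\beta=\Theta^2(2\mathsf k+\mathsf k^2)+O(1)$$

proves the last claim. ∎

**Lemma A.4.** There is $C_1$ with the following property. For every sufficiently large $n$ and every $\Gamma\ge1$, there are constants $L,\Theta_*$ and an Itô process $N\ge0$ with $N_T\le2$ such that, for

$$\epsilon=\Theta^{-2+2/n}\exp\Big\{L\Big(T-t+\frac{x}{1+x}\Big)\Big\},$$

the following hold on $\{\Theta\ge\Theta_*,\ |\Delta|\le\Gamma\epsilon\}$:

1. $N$ is bounded by a constant, and $N\le4$ implies $|\Delta|\le C_1\epsilon$.
2. $\mathcal AN\ge0$ where $N\ge3$.

*Proof.* In this proof $C$ is independent of $n,\Gamma,L$, while $C'$ may depend on $n,\Gamma$ but not on $L$. The threshold $\Theta_*$ is chosen last. In particular, $\Delta$ is as small as we wish. Hence $a^T$, $M$ and $j=c\langle a,1\rangle_t/M$ are bounded above and away from zero, and $j|\theta|^2\ge j_0\Theta^2$ with $j_0>0$ independent of $n,\Gamma,L$.

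**(Slow and fast variables.)** Let

$$Y=(\mathfrak a,\mathfrak M,\mathfrak Q)=\big(a/a^T,\ M/(a^T)^2,\ Q/(a^T)^2\big),$$

where $\mathfrak a$ and its norm are restricted to maturities in $[t,T]$. Put $V=Y-\bar Y$ and $P=k-\mathsf k$. The change of variables $U\mapsto(Y,k)$ is inverted by

$$\frac1{a^T}=\frac{(1+k)\mathfrak M-\langle\mathfrak a,\mathfrak a\rangle_t}{c\,\langle\mathfrak a,1\rangle_t}.$$

Both maps have bounded derivatives near the comparison point. Lemma A.3 and (A.4) give

$$\begin{gathered}
|\Delta|\le C(|V|+|P|+\Theta^{-2}),\qquad|V|+|P|\le C(|\Delta|+\Theta^{-2}),\\
|Z|\le C(|Z^V|+|Z^P|+\Theta^{-1}).
\end{gathered}\tag{A.5}$$

Let $\Sigma=|Z|+\Theta|P|$ and $\chi=\pi+Z^{a,T}/a^T=\mathsf k\theta+O(\Sigma)$. For $\mathfrak b=b/(a^T)^2$, equation (3.3) gives

$$-\mathcal A\mathfrak a^\tau=\chi\cdot Z^{\mathfrak a,\tau},\qquad-\mathcal A\mathfrak b^\tau=|\chi|^2\mathfrak b^\tau+2\chi\cdot Z^{\mathfrak b,\tau}.$$

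For the comparison process, $\partial_t\bar{\mathfrak a}^\tau=0$ and $-\partial_t\bar{\mathfrak b}^\tau=\Theta^2\mathsf k^2\bar{\mathfrak b}^\tau$. The terms caused by $d\Theta$ obey (A.4). Integration over $\tau$ adds the last terms of (A.2), divided by $(a^T)^2$, and these are Lipschitz in $U$. Finally, (H3) gives $\big||\theta|^2-\Theta^2\big|\mathsf k^2\le Cg\Theta^{-2}$. Hence

$$|\mathcal AV|\le C\big(\Sigma^2+\Theta\mathsf k\Sigma+g|\Delta|+g\Theta^{-2}\big).\tag{A.6}$$

For the fast variable, Itô's formula and $\pi=k\theta+O(|Z|)$ give

$$\mathcal Ak=|\theta|^2\big(jk+(1+k)k^2\big)+O(1+\Theta|Z|+|Z|^2).$$

With $\mathsf j=c_T\mathsf a/\mathsf b$, equation (3.1) gives

$$\mathcal A\mathsf k=\Theta^2\big(\mathsf j\mathsf k+(1+\mathsf k)\mathsf k^2\big)+O(1).$$

We have $|j-\mathsf j|\le C(|\Delta|+T-t)$, $(1+x)\mathsf k\le C$ and $\Theta^2\mathsf k\le Cg$. Subtracting and using (H3) and (A.5),

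$$\big|\mathcal AP-j|\theta|^2P\big|\le C\big(1+g|\Delta|+\Theta|Z|+\Sigma^2\big).\tag{A.7}$$

**(Rescaling.)** Set

$$v=V/\epsilon,\quad y=P/\epsilon,\quad\eta=(g/\Theta^2)^{1/n},\quad m=(y^2+\eta^2)^{1/2},\quad\Omega=|Z^v|+|Z^y|+\Theta m.$$

Then $|v|+m\le C'$, $\eta^n\le2$ and $1/\epsilon\le\Theta^2\eta$. For fixed $L$, we have $\mathcal A\log\epsilon=-Lg+o(1)$ and $Z^{\log\epsilon}=o(1)$, uniformly as $\Theta_*\to\infty$. By (A.5), $|Z|\le C\epsilon(|Z^v|+|Z^y|+\Theta\eta)$ and $\Sigma\le C\epsilon\Omega$. Thus (A.6) and (A.7) become

$$|\mathcal Av-Lgv|\le C'\big(\epsilon\Omega^2+\Theta\mathsf k\Omega+g+|Z^v|\big),\tag{A.8}$$

$$\big|\mathcal Ay-Lgy-j|\theta|^2y\big|\le C\Theta\big(|Z^v|+|Z^y|+\Theta\eta\big)+C'(\epsilon\Omega^2+g).\tag{A.9}$$

In Itô's formula for $|v|^2$, the moving endpoint $\tau=t$ contributes $-\epsilon^{-2}|1/a^T-1/\bar a^T|^2\ge-C'$. Therefore

$$\mathcal A|v|^2\ge2Lg|v|^2+\tfrac12|Z^v|^2-C'(\epsilon\Omega^2+\Theta\mathsf k\Omega+g).\tag{A.10}$$

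**(The Lyapunov function.)** The function $\eta$ increases with $t$ at fixed $\Theta$, and its first two logarithmic derivatives in $\Theta$ are bounded. So $\mathcal A\eta\ge-C\eta$ and $|Z^\eta|\le C\eta$. It follows that

$$\mathcal Am^n\ge nm^{n-2}\Big[y\,\mathcal Ay+\Big(\frac12+\frac{n-2}4\frac{y^2}{m^2}\Big)|Z^y|^2\Big]-C'.$$

Insert (A.9), and use

$$C\Theta|y||Z^y|\le\frac{n-2}4\frac{y^2}{m^2}|Z^y|^2+\frac{C^2}{n-2}\Theta^2m^2 .$$

Take $n$ with $C^2/(n-2)\le j_0/4$. Since $y^2=m^2-\eta^2$, the bracket is at least

$$Lgy^2+\tfrac{j_0}2\Theta^2m^2+\tfrac12|Z^y|^2-C'\big(|Z^v|^2+\Theta^2\eta^2+\epsilon\Omega^2+g\big).$$

Young's inequality and $\Theta^2\eta^n=g$ bound $C'\Theta^2m^{n-2}\eta^2$ by $\frac{j_0}4\Theta^2m^n+C'g$, with a new $C'$.

Define $N=K_1|v|^2+m^n$, where $K_1=K_1(n,\Gamma)\ge1$ is large enough for (A.10) to dominate the negative multiple of $|Z^v|^2$. Convexity gives $nm^{n-2}y^2\ge m^n-\eta^n\ge m^n-2$. Hence

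$$\mathcal AN\ge Lg(N-2)+\eta^{n-2}\Omega^2/C'-C'(\epsilon\Omega^2+\Theta\mathsf k\Omega+g).$$

Now

$$\epsilon\,\eta^{2-n}\le e^{L(T+1)}\Theta^{-2/n},\qquad\Theta^2\mathsf k^2\eta^{2-n}\le\Theta^2\mathsf k^2(1+x)^2\le Cg .$$

For large $\Theta_*$, the first inequality absorbs $\epsilon\Omega^2$. The second, with Young's inequality, absorbs $\Theta\mathsf k\Omega$ at the cost of $C'g$. We obtain $\mathcal AN\ge g\,(L(N-2)-C')$. Choose $L=C'$ and then $\Theta_*$. This proves assertion 2.

Finally, $N\le C'$. If $N\le4$, then $|v|,|y|\le2$, and (A.5) gives $|\Delta|\le C_1\epsilon$. At time $T$, both $V$ and $P$ vanish, so $N_T=\eta^n\le2$. ∎

### A.4 The Uniform Bound

**Proposition A.5.** We have $h\le C$. For every sufficiently large $n$, $|\Delta|\le C_n\Theta^{-2+2/n}$.

*Proof.* **(Gluing.)** Choose the constants in the following order.

- Choose $h_0$ so that $h\ge h_0$ forces $|\Delta|$ to exceed a positive constant. This is possible because $\bar U\in\mathcal O_C$.
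- Take $G$ from Lemma A.2, valid on $\{h\le3h_0\}$, and $G_0>0$ such that $h\ge h_0$ implies $G>G_0$.
- Choose $G_1$ so that $|\Delta|\le C_1\epsilon$ and $\epsilon\le1$ imply $G<G_1\epsilon^2$.
- Apply Lemma A.4 with $\Gamma^2\ge3G_1$. Increase $\Theta_*$ so that $\epsilon\le1$ and $3G_1\epsilon^2<G_0$ for $\Theta\ge\Theta_*$.

On $\{\Theta\ge\Theta_*\}$ consider

$$\begin{aligned}
\phi_1&=N-3&&\text{on }\{G\le2G_1\epsilon^2\},\\
\phi_2&=q_2\log\frac{G}{G_1\epsilon^2}&&\text{on }\{G\ge G_1\epsilon^2,\ h\le2h_0\},\\
\phi_3&=q_2\log\frac{G_0}{G_1\epsilon^2}+q_3\log\frac h{h_0}&&\text{on }\{h\ge h_0\}.
\end{aligned}$$

The process $\phi_2$ is a subsolution by Lemma A.2, because $|\mathfrak r|\le C\le C\Theta^2|\Delta|$ on its region. The process $\phi_3$ is a subsolution by Lemma A.1.

We check the four edges. Where $G_1\epsilon^2\le G\le2G_1\epsilon^2$, Lemma A.4 gives $\phi_1>1$, so $\phi_1>\phi_2=0$ at $G=G_1\epsilon^2$. For large $q_2\ge2$, we have $\phi_2>\phi_1$ at $G=2G_1\epsilon^2$. At $h=h_0$, we have $\phi_2>\phi_3$. For large $q_3$, we have $\phi_3>\phi_2$ at $h=2h_0$.

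The glued process $\tilde\phi$ is therefore a subsolution where it is positive. Moreover, $\tilde\phi\le1$ implies $G<G_1\epsilon^2$ and $\tilde\phi=\phi_1$. Thus $\mathcal A\tilde\phi\ge0$ where $0<\tilde\phi\le1$.

On $\{\Theta_*\le\Theta\le\Theta_*+3\}$ we have $|\tilde\phi-q_3\log h|\le C_2$ for some $C_2>0$. Glue $\tilde\phi$ on $\{\Theta\ge\Theta_*+1\}$ to the subsolution

$$q_3\log h+2C_2(\Theta_*+2-\Theta)\quad\text{on }\{\Theta\le\Theta_*+3\}.$$

Call the result $\phi$. It satisfies $\phi\ge q_3\log h-C$. For large $q\ge2$, the process $\Phi=e^{q\phi}$ obeys

$$\mathcal A\Phi\ge-C_3\Theta^2\big[(\Phi-2)^++1_{\{\Theta\le\Theta_*+3\}}\big]\quad\text{on }\{\Phi>1\}.\tag{A.11}$$

Here we used that $\phi>1$ implies $\Phi\le2(\Phi-2)$. Also, $\Phi_T$ is bounded by a constant, and $\Phi_T\le1$ when $\Theta_T>\Theta_*+3$.

**(The moving barrier.)** Let

$$\Xi_t=\exp\big\{L_1e^{L_1(T-t)}-e^{-C_4(T-t)}\Theta_t^2\big\}.$$

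Because $\Theta$ has bounded coefficients, a large $C_4$, independent of $L_1$, gives $\mathcal A\Xi\le-L_1^2e^{L_1(T-t)}\Xi$. On $\{\Xi\ge1\}$ we have $\Theta^2\le e^{C_4T}L_1e^{L_1(T-t)}$. Thus, for large $L_1$,

$$\mathcal A\Xi\le-C_3\Theta^2\,\Xi\,1_{\{\Xi\ge1\}},\qquad\{\Theta\le\Theta_*+3\}\subset\{\Xi\ge1\},\qquad\Phi_T\le1+\Xi_T .$$

Put $D=\Phi-1-\Xi$. The bracket in (A.11) is at most $D^++\Xi1_{\{\Xi\ge1\}}$. Hence $\mathcal AD\ge-C_3\Theta^2D$ on $\{D>0\}$. Since $D$ and $\Theta$ are bounded and $D_T\le0$, Tanaka's formula and Gronwall's lemma give $D\le0$.

Thus $\Phi\le1+\Xi\le C$, which bounds $h$. When $\Theta$ exceeds a constant, $\Xi\le1$, so $\phi\le1$ and $|\Delta|^2<G_1\epsilon^2$. For the remaining values of $\Theta$, the estimate of $\Delta$ follows from the bound on $h$. ∎

### A.5 Bounds on the Martingale Integrands

**Proposition A.6.** The bounds (3.5) and the estimates of Theorem 4.1 hold on $[t_0,T]$.

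*Proof.* Hypothesis (H2) extends to Hilbert-valued $f$ by taking coordinates, and $\mathbb E_t\ell_{t,s}=0$. Consequently, if $X$ and $\mathcal AX$ are bounded functions of $(t,R_t)$, stochastic Fubini gives

$$|Z^X_t|\le Cr^{-1/2}\big(\mathrm{Var}_tX_{t+r}\big)^{1/2}+C\int_0^rs^{-1/2}\big(\mathbb E_t|\mathcal AX_{t+s}|^2\big)^{1/2}ds.\tag{A.12}$$

By using rational terminal times and continuity, this holds almost everywhere for all $r\le T-t$ at once. So $r$ may depend on $\Theta_t$. Proposition A.5 gives $U\in\mathcal O_C$ and $|\mathcal AU|\le C(\Theta^2+|Z|^2)$.

**(Hole filling.)** Fix $t$, and let $I(r)=\mathbb E_t\int_t^{t+r}|Z|^2ds$. Apply Lemma A.2 on $[t,t+r]$ with the constant comparison process $\mathbb E_tU_{t+r}$, whose residual is $O(\Theta^2)$. This gives

$$I(r)\le C\,\mathrm{Var}_tU_{t+r}+Cr\Theta_t^2.\tag{A.13}$$

By (H2), for a small fixed $\delta>0$,

$$\mathrm{Var}_t\big(\mathbb E_{t+\delta r}U_{t+r}\big)\le K\log\tfrac1{1-\delta}\,\mathrm{Var}_tU_{t+r}\le\tfrac12\mathrm{Var}_tU_{t+r}.$$

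The variance decomposition, followed by Itô's formula for the bounded process $U$, gives

$$\mathrm{Var}_tU_{t+r}\le2\,\mathbb E_t|U_{t+r}-U_{t+\delta r}|^2\le C\big(I(r)-I(\delta r)\big)+Cr\Theta_t^2 .$$

Therefore $I(\delta r)\le(1-1/C)I(r)+Cr\Theta_t^2$. At $r_*=\min\{T-t,\Theta_t^{-2}\}$, (A.13) gives $I(r_*)\le Cr_*\Theta_t^2$, because $U$ is bounded and $U_T$ is deterministic. Iteration yields a fixed $\zeta>0$ such that

$$I(r)\le C(r\Theta_t^2)^\zeta,\qquad r\le r_*.\tag{A.14}$$

**(The bound on $Z$.)** Let $\Lambda=\operatorname{ess\,sup}|Z|/\Theta<\infty$. Fix $L_2\ge1$ and suppose $\Lambda^2\ge L_2$. Use (A.12) with $r=\min\{T-t,\ L_2(\Lambda\Theta_t)^{-2}\}$. Its first term vanishes if $r=T-t$. By Cauchy–Schwarz and (A.1),

$$(\mathbb E_t|Z_{t+s}|^4)^{1/2}\le C(\Lambda\Theta_t)^{3/2}(\mathbb E_t|Z_{t+s}|^2)^{1/4}.$$

Hölder's inequality bounds the integral in (A.12) by $C\Theta_t+C(\Lambda\Theta_t)^{3/2}r^{1/4}I(r)^{1/4}$. Using (A.14),

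$$\Lambda\le C+C\Lambda\big[L_2^{-1/2}+L_2^{1/4}(L_2/\Lambda^2)^{\zeta/4}\big].$$

Choose $L_2$ with $CL_2^{-1/2}\le\frac12$. It follows that $\Lambda\le C$, and hence $|\pi|\le C\Theta$.

**(Individual maturities.)** We have $(a^T)^2\le b^T\le M\le C$. Proposition A.5 bounds $a^T$ away from zero when $\Theta$ is above a fixed level. Let $\varsigma$ be the first time after $t$ that $\Theta$ is at or above that level, capped at $T$. Before $\varsigma$, both $\pi$ and $\theta$ are bounded by constants. Thus $a^T_t=\mathbb E_t[a^T_\varsigma W_\varsigma/W_t]\ge1/C$. The identities

$$a^T_t=\mathbb E_t[a^T_\tau W_\tau/W_t],\qquad b^T_t=\mathbb E_t[b^T_\tau(W_\tau/W_t)^2]$$

now bound $a^\tau$ and $b^\tau$ above and away from zero.

Suppose that $X$ is as in (A.12), with $Z^X$ bounded, $X_\tau$ deterministic, and

$$|X|\le C\Theta^q,\qquad|\mathcal AX|\le C(\Theta^{q+2}+\Theta|Z^X|).$$

Take $r=\min\{\tau-t,\delta\Theta_t^{-2}\}$ in (A.12). For $\Lambda_X=\operatorname{ess\,sup}|Z^X|/\Theta^{q+1}$, we get $\Lambda_X\le C\delta^{-1/2}+C\delta^{1/2}(1+\Lambda_X)$. A small $\delta$ gives $|Z^X|\le C\Theta^{q+1}$.

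Applying this to $a^\tau$ and $b^\tau$ with $q=0$ proves (3.5). Applying it to $\Delta$ with $q=-2+2/n$ gives $|\pi-\bar\pi|\le C\Theta^{-1+2/n}$. Finally, $b^T=M-Q(\lambda(t,\cdot))$ is a bounded linear function of $U$. Lemma A.3 and Proposition A.5, with $2/n\le\iota$, give the estimates of Theorem 4.1. ∎

### A.6 Proof of Theorems 3.2 and 4.1

**(Existence for bounded $\Theta$.)** Write $X^\tau=(a^\tau,b^\tau)$, and let $f^\tau$ be the generator in (3.3)–(3.4). By (H2), it suffices to solve

$$X^\tau_t=(1,1)+\int_t^\tau\mathbb E_tf^\tau_s\,ds,\qquad Z^{X,\tau}_t=\int_t^\tau\mathbb E_t[f^\tau_s\ell_{t,s}]\,ds$$

in bounded Borel functions of $(\tau,t,R_t)$. The generator is locally Lipschitz in the supremum norm while $b$ stays away from zero. The kernels are bounded by $C(s-t)^{-1/2}$. The contraction principle therefore gives a solution near $T$.

Suppose the solution is known on $[t_0,T]$. For $t<t_0<\tau$, the known part contributes $\mathbb E_tX^\tau_{t_0}$ to the first equation and at most $C\sup|f|$ to the second. So the solution extends by a step depending only on $\sup\Theta$ and the bounds (3.5). By Proposition A.6, finitely many steps reach $0$.

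**(Removing the bound on $\Theta$.)** Let $\psi_i$ be smooth, concave and nondecreasing, equal to the identity on $[1,i]$, constant beyond $i+2$, and with $|\psi_i''|\le1$. Then

$$\Theta^i=\psi_i(\Theta),\qquad\theta^i=\theta\,\Theta^i/\Theta$$

satisfy (H3) with a constant independent of $i$. The corresponding solutions satisfy (3.5) uniformly.

For $i<i'$, let $D$ be the difference of the two solutions in $L^2(\omega+\delta_\tau)^2$. By (3.5),

$$|\mathcal AD|\le C\big(\Theta^2|D|+\Theta|Z^D|+\Theta^21_{\{\Theta>i\}}\big),$$

and so

$$\mathcal A|D|^2\ge\tfrac12|Z^D|^2-C\Theta^2|D|^2-C\Theta^21_{\{\Theta>i\}}.$$

On a short interval $[t,t_1]$ this yields

$$\mathbb E|D_t|^2+\tfrac12\mathbb E\!\int_t^{t_1}\!|Z^D|^2ds\le\mathbb E\Big[e^{C\int_t^{t_1}\Theta^2ds}\Big(|D_{t_1}|^2+C\!\int_t^{t_1}\!\Theta^21_{\{\Theta>i\}}ds\Big)\Big].$$

The exponential is in $L^2$, and $D$ is uniformly bounded. Backward induction over finitely many short intervals shows that the solutions and their integrands are Cauchy in $L^2$, uniformly in $\tau$. Their generators converge in $L^1$. The limit is a function of $(t,R_t)$ and solves (3.3)–(3.4). It inherits $a^2\le b$, the bounds (3.5), and the estimates of Theorem 4.1.

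**(Uniqueness.)** Now let $\bar U$ be the solution just constructed, and let $U$ be any regular solution. Lemma A.2 applies with $\mathfrak r=0$. Choose $h_0,G,G_0$ as in Proposition A.5. For large $q'$, glue

$$\log G\ \text{ on }\{h\le2h_0\}\qquad\text{to}\qquad\log G_0+q'\log(h/h_0)\ \text{ on }\{h\ge h_0\}.$$

Exponentiating a large multiple gives a process $\Phi\ge0$ with $\mathcal A\Phi\ge-C\Theta^2\Phi$. Near $G=0$ it is a power of $G$, so the inequality holds there too. It vanishes exactly when $U=\bar U$, and it is bounded by a constant times a power of $h$. Regularity gives $\sup_t\Phi_t\in L^2$.

On a short interval, $e^{C\int\Theta^2ds}\Phi$ is thus a nonnegative submartingale. Starting from $\Phi_T=0$ and proceeding backwards, we obtain $\Phi\equiv0$. ∎

### A.7 Proof of Theorem 3.3

For the solution of Theorem 3.2, $Wa^\tau$ and $W^2b^\tau$ are positive local martingales. By (3.5) and (A.1), they have the martingale property over short intervals, and hence over $[0,\tau]$. So (2.1) holds and $\pi$ is admissible.

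**(Expansion of the objective.)** Let $\pi$ now be any admissible policy. By martingale representation, its moments solve (3.3). Itô's formula for their squares gives $\mathbb E\int_0^T\Psi^2dt<\infty$, where

$$\Psi=\Theta(|a|+|b|)+|Z^a|+|Z^b|$$

and the norms are those of $L^2(\omega)$. During a deviation, put $\upsilon=u-\pi W$. Then, before time $\tau$,

$$\mathcal A(Wa^\tau)=\upsilon\cdot(\theta a^\tau+Z^{a,\tau}),\qquad\mathcal A(W^2b^\tau)=2W\upsilon\cdot\big((\theta+\pi)b^\tau+Z^{b,\tau}\big)+|\upsilon|^2b^\tau .$$

In both cases considered below, these processes have integrable suprema and drifts, conditionally on time $t$. We may therefore take expectations to obtain the changes in $\mathbb E_tW_\tau$ and $\mathbb E_tW_\tau^2$. Define

$$\mathcal G=\Pi\big(\langle a+c,\theta a+Z^a\rangle_t-(\theta+\pi)M-Z^M\big),$$

so that (3.4) says $\mathcal G=0$. Insert the changes into $J_t$. Under the time integral, replace $(a_t,c(t),\nu_t,W_s)$ by $(a_s,c(s),\nu_s,1)$. This gives

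$$J^\varepsilon_t-J_t=\mathbb E_t\int_t^{t+\varepsilon}\big(2\upsilon\cdot\mathcal G-M|\upsilon|^2\big)ds+\mathcal R^\varepsilon_t,\tag{A.15}$$

where

$$\begin{aligned}
|\mathcal R^\varepsilon_t|\le{}&C\,\mathbb E_t\int_t^{t+\varepsilon}|\upsilon_s|\Psi_s\big(|W_s-1|+|a_s-a_t|+\varepsilon(1+|a_t|+|\upsilon_s|)\big)ds\\
&+C\Big(\mathbb E_t\int_t^{t+\varepsilon}|\upsilon_s|\Psi_s\,ds\Big)^2 .
\end{aligned}$$

**(Sufficiency.)** For the solution of Theorem 3.2, $\mathcal G=0$ and $\Psi\le C\Theta$. The moment condition on $u$ and the continuity of $W$ and $a$ give $\mathcal R^\varepsilon_t=o(\varepsilon)$ almost surely, for every $t$. Thus (A.15) proves the equilibrium property.

**(Necessity.)** Let $\pi$ be an admissible equilibrium. Take $u=(\pi+\Pi z)W$ for a constant vector $z$, so that $\upsilon=W\Pi z$. On short intervals, $W$ has moments of any prescribed order.

By Cauchy–Schwarz, the first term in the remainder bound is $o(\varepsilon)$ in $L^1(dt\otimes d\mathbb P)$. The quantity squared in the second term is $O(\varepsilon)$ in that space. Together with convergence of time averages in $L^1$, this gives

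$$\varepsilon^{-1}(J^\varepsilon_t-J_t)\to2z\cdot\mathcal G_t-M_t|\Pi_tz|^2\quad\text{in measure}.$$

Pass to an almost everywhere convergent sequence. The equilibrium property gives $2z\cdot\mathcal G\le M|\Pi z|^2$ almost everywhere, for all rational $z$. Hence $\mathcal G=0$. The moments of $\pi$ form a regular solution, and Theorem 3.2 identifies $\pi$. ∎

### A.8 Proof of Theorem 3.4

If $p=1$ or $\theta_0=0$, then $\theta$ is constant and we may use a constant factor. Otherwise put $\bar p=1-p$ and $X=R^{\bar p}/(\sigma\bar p)$. Away from the boundary,

$$dX=f(X)\,dt+dB^R,\qquad f(X)=\frac{\mu_0}\sigma(\sigma\bar pX)^{-p/\bar p}-\frac p{2\bar pX}-\mu_1\bar pX,$$

with $f(X)=\mu_0/\sigma-\mu_1X$ when $p=0$.

**(Hypothesis (H3).)** The process $\hat\theta_t=\theta_0R_t^{\bar p}e^{-\mu_1\bar p(T-t)}$ has bounded drift and diffusion coefficients when $|\hat\theta_t|$ is large. Let $\psi\ge1$ be smooth, equal to $|\cdot|$ outside a compact set, and constant on a neighbourhood of all values taken by $\hat\theta$ at the boundary. Then $\Theta=\psi(\hat\theta)$ has bounded coefficients and $\Theta^2\asymp1+|\theta|^2$. Also $\big||\theta|^2-\Theta^2\big|\le C+C(T-t)|\theta|^2$.

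**(Hypothesis (H2).)** Let $P_s$ be the semigroup of $X$. It suffices to prove, for bounded Borel $\varphi$,

$$|\partial_xP_s\varphi(x)|^2\le Cs^{-1}P_s\varphi^2(x),\qquad0<s\le T.\tag{A.16}$$

Indeed, by duality (A.16) bounds the second moment of the $x$-derivative of the log transition density. Itô's formula in the interior identifies that derivative as the score in the direction $B^R$, and the boundary is occupied for zero Lebesgue time.

If $p=0$, if $1/2<p<1$, or in the reflected case, then $f'\le L$ for some $L\ge0$. For $1/2<p<1$ this holds because $p/\bar p>1$, and the origin is then inaccessible. We use coupling by change of measure, as in [1]. Start two copies at $x>x'$ with the same noise. Give the lower one the additional drift $d=e^{LT}(x-x')/s$ until they meet, which happens by time $s$. Reflection can only reduce their distance. Girsanov's theorem and Cauchy–Schwarz give

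$$|P_s\varphi(x)-P_s\varphi(x')|^2\le(e^{d^2s}-1)\,P_s\varphi^2(x).$$

Letting $x'\uparrow x$ proves (A.16).

If $p=1/2$, the noncentral chi-square law of $R_s$ is a Poisson mixture of gamma laws. Only the Poisson mean depends on $x$. It equals $\zeta_sx^2$, with $\zeta_s\le C/s$. The Fisher information of this Poisson law in $x$ is $4\zeta_s$, and mixing cannot increase it. This proves (A.16) for every $\mu_0>0$. ∎
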